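\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\title{Asymptotic Cost and Limit Shape of Optimal Birth Control for a Size-Structured Invasion in a Homogeneous Habitat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract} :
We study the optimal birth control of a linear size-structured population diffusing into a homogeneous habitat in $\R^n$, as the horizon $T$ tends to infinity. The habitat is large compared with $T$ and there is no immigration. The vital rates are constant or periodic in time and satisfy a mixing condition, and the population grows when untreated and declines under full treatment. The treatment cost need not be convex. We prove that the minimal cost is asymptotic to $\mathcal C\,T^{n+1}$. The rescaled effort of every asymptotically optimal family of controls converges weakly to one space-time profile, the unique solution of a convex variational problem. The same constant and profile describe the least effort that stops the invasion under logistic crowding. Suppose further that the introduction is localized and that the best growth rate is affine in the effort, as we verify for a model insect with one generation per year. Then we compute the profile in every dimension, and also the asymptotic effort, of order $(\log\mathcal N)^{n+1}$, needed to reduce the population by a factor $\mathcal N$.

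\section{Introduction}

An invading species multiplies and spreads at the same time, and its individuals differ in their contribution to the next generation. A manager who can lower its fertility must decide which sizes to treat, over what region and for how long, and needs to know what this will cost. Questions of this kind have long been studied in bioeconomics with simplified models of spread \cite{SL}.

Structured population models go back to Sharpe and Lotka \cite{Lotka}. Versions with size and spatial position are treated by semigroup methods in Webb \cite{Webb} and Kato \cite{Kato}. For their optimal control, Brokate \cite{Brokate} proved a Pontryagin principle. Existence and uniqueness of optimal birth controls have been obtained from Ekeland's principle under smallness conditions \cite{BI,Anita,HL,LL}.

Kumar and Abbas \cite{KA} posed the birth control problem for an invasive size-structured population with diffusion. Their existence and uniqueness theorem requires the weight of the control to dominate certain bounds on the state and the adjoint state. For a growing population these bounds increase exponentially with the horizon. Recent work gives existence for bilinear age-space systems under a compactness hypothesis \cite{YWL}, and a turnpike property for a linear-quadratic problem in a fixed habitat \cite{BS}. These results do not give the size of the optimal cost or the shape of the treated region for a spreading population. For unstructured populations there is a theory of controlled travelling fronts \cite{BCS,ALV,BT}, in which the effort is concentrated near the front. In the present model, effort confined to such a layer cannot even lower the exponential growth rate (Remark \ref{barrier}).

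Motivated by \cite{KA}, we solve that problem to leading order for long horizons, under assumptions (A1)--(A5) below. These describe a large homogeneous habitat without immigration, and a population with a mixing life cycle which grows unless it is treated and declines under full treatment. We show that the minimal cost is asymptotic to $\mathcal C\,T^{n+1}$, and that all asymptotically optimal controls have the same macroscopic distribution of effort (Theorem \ref{main}). The weight of the control is arbitrary, and the concave control cost of \cite{KA} is included. Thus convexity and uniqueness appear in the limit, although the original problem is not convex. The size structure enters only through a convex function $\lambda(q)$, the least growth rate which a mean effort $q$ achieves in the model without space. Density-dependent mortality does not lower the effort needed to stop the invasion (Theorem \ref{crowd}).

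For a localized introduction and affine $\lambda$ we find the optimal profile in every dimension (Theorem \ref{explicit}). It consists of a fully treated ball, which expands and then collapses, surrounded by a belt of decreasing effort. On the line, full treatment is applied for $|x|\le\sigma t\log(T_*/t)$, the effort falls linearly to zero across a belt of width $\sigma t$, and the campaign ends at time $T_*$. The constants $\sigma$ and $T_*/T<1$ are explicit.

The closest result known to us comes from another field. Lin and Tsai \cite{LT1,LT2}, confirming predictions from physics, found the limit of the potential of least $L^2$ norm which makes the solution of the one-dimensional heat equation exponentially small at a point. Our lower estimate uses, as theirs does, a shift of Brownian motion, Jensen's inequality and an average over paths. The use of large deviations for invasions goes back to Freidlin \cite{Freidlin}. In our problem the control acts on a renewal kernel and may oscillate in size, time and space, so the effective potential must first be identified. The limit problem is related to the control of Hamilton--Jacobi equations \cite{Graber}, and to first-order mean field games with a density constraint \cite{CMS} or a Dirac initial mass \cite{CMP}. Our uniqueness proof adapts the deformation argument by which Brenier \cite{Brenier} determined the pressure of an incompressible flow.

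There are five sections. Section 2 gives the model and the assumptions, and Section 3 collects probabilistic tools. Section 4 constructs $\lambda$ and estimates the controlled population from both sides. Section 5 treats the control problem.

\section{Model Formulation}

Let $p(s,t,x)$ be the density of individuals of size $s\in[0,s_f]$ at time $t\in[0,T]$ and position $x\in\Omega\subset\R^n$. We consider the model of \cite{KA} without immigration and with spatially homogeneous vital rates:
\begin{equation}\label{model}
\begin{cases}
\partial_tp+\partial_s(\gamma(s,t)p)=k\Delta p-\mu(s,t)p,\\
\gamma(0,t)p(0,t,x)=\int_0^{s_f}r(s,t)\beta(s,t,x)p(s,t,x)\,ds,\\
\partial_\nu p=0\ \text{ on }\partial\Omega,\qquad p(s,0,x)=p_0(s)\mathbf 1_{K_T}(x).
\end{cases}
\end{equation}
Here $k>0$ is the diffusion coefficient, $\gamma$ the growth rate of size, $\mu$ the mortality and $r$ the proportion of females. The initial range is $K_T=\{x:\operatorname{dist}(x,TK)\le1\}$, where $K\subset\R^n$ is a fixed nonempty compact set. The choice $K=\{0\}$ is a localized introduction, independent of $T$.

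The control is the fertility $\beta$. The admissible set $\mathcal U$ consists of the Borel functions with $\phi_l(s,t)\le\beta(s,t,x)\le\phi_m(s,t)$. The total population and the total effort are
$$P^\beta(t)=\int_\Omega\int_0^{s_f}p\,ds\,dx,\qquad E(\beta)=\int_0^T\!\!\int_\Omega\int_0^{s_f}g(s,t,\beta(s,t,x))\,ds\,dx\,dt,$$
and the problem is
\begin{equation}\label{problem}
V_T=\inf_{\beta\in\mathcal U}J_T(\beta),\qquad J_T(\beta)=\int_0^TP^\beta(t)\,dt+E(\beta).
\end{equation}
For bounded $\Omega$ and $g=\frac\rho2(\phi_m^2-\beta^2)$, $\rho>0$, this is the functional $\iiint(p-\frac\rho2\beta^2)$ of \cite{KA}, shifted by a constant so that no treatment costs nothing. The cost $g=\frac\rho2(\phi_m-\beta)^2$ is another example.

\subsection{Renewal Formulation}

We assume the following.
\begin{itemize}
\item[(A1)] $\gamma$ is positive and $C^1$ on $[0,s_f]\times\R$. The functions $\mu$, $r$ and $\phi_l\le\phi_m$ are bounded, nonnegative and Borel. All of these are $1$-periodic in $t$. Also $0\le p_0\in L^1(0,s_f)$.
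\item[(A2)] $g$ is bounded, nonnegative, Borel and $1$-periodic in $t$. It is continuous in $\beta\in[\phi_l,\phi_m]$ and vanishes exactly at $\beta=\phi_m$.
\end{itemize}

Put $M=1+\sup r\phi_m$ and fix an integer $d>s_f/\min\gamma$, which bounds the life span. Let $\psi(t;\tau,s)$ solve $\partial_t\psi=\gamma(\psi,t)$ with $\psi(\tau;\tau,s)=s$. The survival probability $\pi(t;\tau,s)$ equals $\exp(-\int_\tau^t\mu(\psi(u;\tau,s),u)\,du)$ until $\psi$ reaches $s_f$, and is zero afterwards.

A \emph{schedule} is a control $\beta(s,t)$, $t\ge0$, which does not depend on $x$. In the model without space, the birth rate under a schedule solves
$$B(t)=B_0^\beta(t)+\int_0^t\Gamma^\beta(t,\tau)B(\tau)\,d\tau,$$
where
$$\Gamma^\beta(t,\tau)=(r\beta)(\psi(t;\tau,0),t)\,\pi(t;\tau,0),\qquad B_0^\beta(t)=\int_0^{s_f}(r\beta)(\psi(t;0,s),t)\,\pi(t;0,s)p_0(s)\,ds.$$
The population is $N^\beta(t)=\int\pi(t;0,s)p_0(s)\,ds+\int_0^t\pi(t;\tau,0)B(\tau)\,d\tau$. It is nondecreasing in $\beta$, and $B\le MN^\beta$ gives
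\begin{equation}\label{gron}
N^\beta(t')\le e^{M(t'-t)}N^\beta(t),\qquad t\le t'.
\end{equation}
Let $\Gamma_j^\beta$ be the $j$th iterated kernel. The remaining assumptions are these.
\begin{itemize}
\item[(A3)] $B_0^{\phi_l}$ is not zero a.e. There is a $1$-periodic Borel set $\Sigma\subset\R$, the breeding season, such that $r\phi_m=0$ for $t\notin\Sigma$ and the following holds. For each sufficiently large integer $\ell$ there are $j_0\ge1$ and $c>0$ with
$$\sum_{j=1}^{j_0}\Gamma_j^{\phi_l}(t,\tau)\ge c\quad\text{for a.e. }\tau\in\Sigma\cap[0,d],\ t\in\Sigma\cap[d+\ell,2d+\ell].$$
\item[(A4)] $\lambda_l<0<\lambda_m$, where $\lambda_l=\lim_{t\to\infty}t^{-1}\log N^{\phi_l}(t)$ and $\lambda_m=\lim_{t\to\infty}t^{-1}\log N^{\phi_m}(t)$.
\item[(A5)] Either $\Omega=\R^n$, or $\Omega$ is a smooth bounded domain, depending on $T$, which contains $\{|x|\le R_T\}$ with $R_T/T\to\infty$.
\end{itemize}
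Lemma \ref{lambda} shows that the limits in (A4) exist and are finite. We assume (A1)--(A5) throughout. We write $A=\lambda_m-\lambda_l$, and $\omega_n$ for the volume of the unit ball.

\begin{Remark}
Suppose the rates do not depend on time, $r\phi_l$ has a positive lower bound on a size interval $(s_1,s_2)$, and $\int_0^{s_2}p_0>0$. Then (A3) holds with $\Sigma=\R$. Indeed $\Gamma^{\phi_l}(t,\tau)\ge c\mathbf 1_{(a_1,a_2)}(t-\tau)$ for some $a_1<a_2$. For $j\ge2$ the $j$th convolution power of this indicator is continuous and positive on $(ja_1,ja_2)$, and these intervals cover a half-line.
\end{Remark}

\section{Preliminaries}

Let $W$ be Brownian motion in $\R^n$ with generator $k\Delta$ and $W_0=0$. The \emph{action} of an $H^1$ path is $I_t(\xi)=\frac1{4k}\int_0^t|\dot\xi_\tau|^2d\tau$. The Cameron--Martin formula and Jensen's inequality give the following standard bound.

\begin{Lemma}\label{CM}
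If $F$ is bounded and measurable on $C([0,t];\R^n)$, and $h\in H^1$ with $h_0=0$, then $\log\E e^{F(W)}\ge\E F(W+h)-I_t(h)$.
\end{Lemma}

We also need the theorems of Schilder and Varadhan in the following form.

\begin{Theorem}[{\cite[Theorems 5.2.3 and 4.3.1]{DZ}}]\label{SV}
If $F$ is bounded and uniformly continuous on $C([0,t];\R^n)$ and $x_T\to x$, then
$$\lim_{T\to\infty}\frac1T\log\E\exp\big(TF(x_T+T^{-1}W_{T\,\cdot})\big)=\sup_{\xi\in H^1,\ \xi_0=x}\big(F(\xi)-I_t(\xi)\big).$$
\end{Theorem}

Let $X$ be Brownian motion with generator $k\Delta$, reflected at $\partial\Omega$. A control $\beta\in\mathcal U$ determines the random schedule $\beta^X(s,t)=\beta(s,t,X_t)$, which we extend by $\phi_m$ for $t>T$.

\begin{Lemma}\label{FK}
The mild solution of \eqref{model} satisfies $P^\beta(t)=\int_{K_T}\E_xN^{\beta^X}(t)\,dx$. In particular $P^\beta$ is nondecreasing in $\beta$ and satisfies \eqref{gron}.
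\end{Lemma}

\begin{proof}
The mild solution is defined by integration along characteristics \cite{Kato,KA}. Its birth rate therefore satisfies
$$B(t,x)=B_0^{\beta(\cdot,\cdot,x)}(t)\,[e^{kt\Delta}\mathbf 1_{K_T}](x)+\int_0^t\Gamma^{\beta(\cdot,\cdot,x)}(t,\tau)\,[e^{k(t-\tau)\Delta}B(\tau,\cdot)](x)\,d\tau .$$
Expand $B$ in its Neumann series. The term with births at times $\tau_0<\dots<\tau_j$ and positions $x_0,\dots,x_j$ involves the control only through $\beta(\cdot,\tau_i,x_i)$. Its heat kernels form the joint density of $(X_{\tau_0},\dots,X_{\tau_j})$, integrated over $X_0\in K_T$. Integrating over the positions and summing the nonnegative terms gives the formula, since diffusion conserves mass.
\end{proof}

\section{Effective Growth Rate and Estimates}

We first study schedules. A \emph{lineage} is a sequence of birth times $\tau_0<\dots<\tau_j$, with weight $\prod_{i=1}^j\Gamma^\beta(\tau_i,\tau_{i-1})$. For integers $t_1\ge0$ and $t_2\ge t_1+3d$ put
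$$Z^\beta(t_1,t_2)=\sum_{j\ge1}\int_{\Sigma\cap[t_1,t_1+d]}\int_{t_2-d}^{t_2}\Gamma_j^\beta(t,\tau)\,dt\,d\tau .$$
This is the total weight of the lineages which cross $[t_1,t_2]$. It depends on $\beta$ only during that interval.

\begin{Lemma}\label{blocks}
There are an integer $\ell\ge1$ and a constant $C_0\ge1$ such that for every schedule, whenever the terms are defined,
\begin{gather}
Z^\beta(t_1,t_3)\le C_0Z^\beta(t_1,t_2)Z^\beta(t_2,t_3),\label{sub}\\
Z^\beta(t_1,t_2)Z^\beta(t_2+\ell,t_3)\le C_0Z^\beta(t_1,t_3),\label{super}\\
C_0^{-1}Z^\beta(d+\ell,t_1+d)\le N^\beta(t_1)\le C_0Z^\beta(0,t_1).\label{NZ}
\end{gather}
Moreover $Z^\beta(t_1,t_1+L)\ge Z^{\phi_l}(0,L)>0$ for all large integers $L$.
\end{Lemma}

\begin{proof}
A lineage of positive weight counted in $Z^\beta(t_1,t_3)$ has exactly one step across $t_2$. This step leads from $[t_2-d,t_2]$ to $\Sigma\cap[t_2,t_2+d]$ and has weight at most $M$. Removing it gives \eqref{sub}.

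Fix $\ell,j_0,c$ as in (A3). Join a lineage counted in $Z^\beta(t_1,t_2)$ to one counted in $Z^\beta(t_2+\ell,t_3)$ by at most $j_0$ steps. By periodicity and $\beta\ge\phi_l$, the joining pieces have total weight at least $c$. Each resulting lineage arises at most $j_0^2$ times, because the joining piece contains the step across $t_2$. This proves \eqref{super}.

The function $B_0^\beta$ is supported in $\Sigma\cap[0,d]$ and lies between $B_0^{\phi_l}$ and $M\|p_0\|_1$. Hence
$$N^\beta(t_1)\le\int_{t_1-d}^{t_1}B\le M\|p_0\|_1Z^\beta(0,t_1).$$
Joining the first generation to a lineage counted in $Z^\beta(d+\ell,t_1+d)$ gives
$$\frac c{j_0}\|B_0^{\phi_l}\|_1\,Z^\beta(d+\ell,t_1+d)\le\int_{t_1}^{t_1+d}B\le Mde^{Md}N^\beta(t_1).$$
This proves \eqref{NZ}. The last claim follows from (A3) with $L-2d$ in place of $\ell$.
\end{proof}

The \emph{mean effort} of a schedule on a time interval is the average of $\int_0^{s_f}g(s,t,\beta)\,ds$ over that interval. It is at most $\hat q=s_f\sup g$. Let $\bar q$ be the mean effort of $\phi_l$ on $[0,1]$. For $q\ge0$, let $Z_L(q)$ be the infimum of $Z^\beta(0,L)$ over the schedules with mean effort at most $q$ on $[0,L]$.

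\begin{Lemma}\label{lambda}
The limits $\lambda_l,\lambda_m$ exist and are finite, and so does the \emph{effective growth rate}
\begin{equation}\label{deflambda}
\lambda(q)=\lim_{L\to\infty}\frac1L\log Z_L(q).
\end{equation}
There is $L_0$ such that $\log(C_0Z_L(q))\ge L\lambda(q)$ for all $L\ge L_0$ and $q\ge0$. The function $\lambda$ is continuous, convex and nonincreasing, with $\lambda(0)=\lambda_m$ and $\lambda(q)=\lambda_l$ for $q\ge\bar q$.
\end{Lemma}

\begin{proof}
Concatenation of schedules and \eqref{sub} show that $\log(C_0Z_L(q))$ is subadditive in $L$. Fekete's lemma gives the limit and the stated inequality. The limit is finite by \eqref{super} applied to $\phi_l$. Clearly $\lambda$ is nonincreasing, $Z_L(0)=Z^{\phi_m}(0,L)$, and $Z_L(q)=Z^{\phi_l}(0,L)$ for $q\ge\bar q$. By \eqref{NZ} and \eqref{gron}, the limits $\lambda_m$ and $\lambda_l$ exist and equal $\lambda(0)$ and $\lambda(\bar q)$. Concatenating two blocks of equal length shows that $\lambda$ is midpoint convex. Being monotone, it is convex and continuous on $(0,\infty)$.

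It remains to prove continuity at $0$. Fix a large $L$. By (A2), a sequence of schedules whose efforts on $[0,L]$ tend to zero has a subsequence converging a.e.\ to $\phi_m$ there. By dominated convergence there is therefore $\eps>0$ such that mean effort at most $\eps$ implies $Z^\beta(0,L)\ge\frac12Z^{\phi_m}(0,L)$. Divide a long interval into blocks of length $L$ separated by gaps of length $\ell$. If the overall mean effort is at most $q$, the fraction of blocks with mean effort above $\eps$ is at most $q(L+\ell)/(L\eps)$. On those blocks use $Z^\beta\ge Z^{\phi_l}(0,L)$. Then \eqref{super} yields
$$\lambda(0+)\ge\frac1{L+\ell}\log\frac{Z^{\phi_m}(0,L)}{2C_0},$$
and the right side tends to $\lambda_m$ as $L\to\infty$.
\end{proof}

\begin{Lemma}\label{twosided}
For every $\eps>0$ there are an integer $L$ and a constant $C$ with the following properties. The sums run over $0\le i<\lfloor t/L\rfloor$.
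\begin{itemize}
\item[(i)] If a schedule $\beta$ has mean effort $q_i$ on $[iL,(i+1)L]$, then
$$\log N^\beta(t)\ge L\sum_i\lambda(q_i)-\eps t-C.$$
\item[(ii)] For each $q\in[0,\hat q]$ there is an $L$-periodic schedule $\beta_q$ of mean effort at most $q$, with $\beta_0=\phi_m$, such that the following holds. If $\beta\le\beta_{q_i}$ on $[iL,(i+1)L)$ for each $i$ in the sum, then
$$\log N^\beta(t)\le L\sum_i\lambda(q_i)+\eps t+C.$$
\end{itemize}
\end{Lemma}

\begin{proof}
Put $j=\lfloor t/L\rfloor$. By Lemma \ref{lambda} and the uniform continuity of $\lambda$, for all large $L$,
$$\log\frac{Z^\beta(iL+\ell,(i+1)L)}{C_0}\ge(L-\ell)\,\lambda\Big(\frac{Lq_i}{L-\ell}\Big)-2\log C_0\ge L(\lambda(q_i)-\eps).$$
By \eqref{gron} and \eqref{NZ}, $N^\beta(t)\ge C_0^{-1}e^{-2ML}Z^\beta(d+\ell,(j+2)L)$. Split the last factor at the multiples of $L$ by \eqref{super}. Bound the first block and the last two from below by their values for $\phi_l$. This gives (i).

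For (ii), take a finite grid in $[0,\hat q]$ containing $0$, such that rounding $q$ down to the grid changes $\lambda(q)$ by at most $\eps/2$. For all large $L$, applying \eqref{deflambda} at the grid points gives schedules with $\log(C_0Z^{\beta_q}(0,L))\le L(\lambda(q)+\eps)$. Now use \eqref{gron}, \eqref{NZ} at $t_1=jL$, and \eqref{sub}.
\end{proof}

\begin{Remark}\label{whole}
It suffices to treat $\Omega=\R^n$. Reflected and free Brownian motion started in $K_T$ can be coupled until they reach $|x|=R_T$. By (A5), the probability that this happens before time $T$ decays faster than any exponential in $T$. On the other hand $e^{-CT}\le N^\beta(t)\le e^{CT}$ for all schedules, all $t\le T$ and large $T$. By Lemma \ref{FK}, the ratio of the populations computed in $\Omega$ and in $\R^n$ tends to $1$, uniformly in $\beta$ and $t\le T$. Extending a control by $\phi_m$ costs nothing, and restricting it to $\Omega$ does not increase its effort. We take $\Omega=\R^n$ in the proofs below.
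\end{Remark}

We now pass to the macroscopic scale. Let $Q=[0,1]\times\R^n$. A \emph{profile} is a measurable function $q:Q\to[0,\hat q]$. The profiles form a sequentially compact set in the weak$^*$ topology of $L^\infty(Q)$. The profile of a control $\beta_T$ with horizon $T$ is
$$q_T(t,x)=\int_0^{s_f}g\big(s,Tt,\beta_T(s,Tt,Tx)\big)\,ds,\qquad\text{so that}\quad E(\beta_T)=T^{n+1}\int_Qq_T .$$
Call a random path $\xi\in H^1([0,1];\R^n)$ \emph{diffuse} if $\xi_0\in K$, $\E I_1(\xi)<\infty$, and $\xi_\tau$ has a density $m(\tau,\cdot)$ for a.e.\ $\tau$. Define
\begin{equation}\label{G}
G(q,t)=\sup_{\xi\text{ diffuse}}\E\Big[\int_0^t\lambda(q(\tau,\xi_\tau))\,d\tau-I_t(\xi)\Big].
\end{equation}
This does not change if $q$ is modified on a null set, and it is convex in $q$. There are diffuse paths of arbitrarily small mean action, so $\lambda_lt\le G(q,t)\le\lambda_mt=G(0,t)$.

The function $\Lambda(\theta)=\min_{0\le q\le\hat q}(\lambda(q)+\theta q)$ is Lipschitz, and $\lambda(q)=\sup_{\theta\in\R}(\Lambda(\theta)-\theta q)$ on $[0,\hat q]$. Choosing a nearly optimal simple function $\theta$ and approximating it in $L^1(m)$, we get
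\begin{equation}\label{dual}
\int_0^t\!\!\int\lambda(q)\,m=\sup_\theta\int_0^t\!\!\int\big(\Lambda(\theta)-\theta q\big)\,m ,
\end{equation}
where $\theta$ runs over the bounded Lipschitz functions on $Q$. Hence $G(\cdot,t)$ is weak$^*$ lower semicontinuous.

Fix $R>\max_K|x|$ so large that two conditions hold. First, a path from $K$ which reaches $|x|=R$ by time $t\le1$ has $I_t\ge A$. Second, for large $T$, Brownian motion from $K_T$ reaches $|x|=RT$ before time $T$ with probability at most $e^{-(M+1)T}$. For a path as in the first condition, the bracket in \eqref{G} is at most $\lambda_lt$ whatever the profile. Consequently
\begin{equation}\label{slater}
G(q^\circ,t)=\lambda_lt\qquad\text{for }q^\circ=\bar q\,\mathbf 1_{\{|x|\le R\}} .
\end{equation}

The next two theorems identify $G$ as the least growth exponent compatible with a given distribution of effort.

\begin{Theorem}\label{lower}
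Suppose that $T\to\infty$ along a sequence and that the profiles of controls $\beta_T$ converge weakly$^*$ to $q$. Then for $0<t\le1$,
$$\liminf\frac1T\log P^{\beta_T}(tT)\ge G(q,t).$$
\end{Theorem}

\begin{proof}
Let $\xi$ be diffuse and $U$ uniform on the unit ball, with $\xi,U,W$ independent. Put $X_u=T\xi_{u/T}+U+W_u$ and $Y_\tau=X_{T\tau}/T$. The set $K_T$ contains the unit ball about $T\xi_0$. Apply Lemmas \ref{FK} and \ref{CM} for fixed $\xi$ and $U$, use Jensen's inequality in $U$, and average over $\xi$. This gives
\begin{equation}\label{tilt}
\log P^{\beta_T}(tT)\ge\log\omega_n+\E\log N^{\beta_T^X}(tT)-T\,\E I_t(\xi).
\end{equation}

Fix $\eps>0$, take $L$ from Lemma \ref{twosided}, and let $\theta$ be bounded and Lipschitz on $Q$. The mean effort $q_i$ of $\beta_T^X$ on the $i$th block is the average of $q_T(\tau,Y_\tau)$ over $[iL/T,(i+1)L/T]$. With $\theta_i=\theta(iL/T,Y_{iL/T})$, Lemma \ref{twosided}(i) gives
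$$\frac1T\log N^{\beta_T^X}(tT)\ge\frac LT\sum_i\big(\Lambda(\theta_i)-\theta_iq_i\big)-\eps-\frac CT .$$
Almost surely $Y\to\xi$ uniformly. So the first term on the right differs from
$$\int_0^t\big(\Lambda(\theta)-\theta q_T\big)(\tau,Y_\tau)\,d\tau$$
by a bounded quantity which tends to zero almost surely.

The density $m_T(\tau,\cdot)$ of $Y_\tau$ is the convolution of $m(\tau,\cdot)$ with an approximate identity. Hence $m_T\to m$ in $L^1(Q)$, and the expectation of the last integral tends to $\int_0^t\int(\Lambda(\theta)-\theta q)m$. Insert this in \eqref{tilt} and let $\eps\to0$. Then take the supremum over $\theta$ by \eqref{dual}, and finally over $\xi$.
\end{proof}

\begin{Theorem}\label{upper}
Let $q$ be an integrable profile and $\eps>0$. There are controls $\beta_T$ such that
$$\limsup_{T\to\infty}\frac{E(\beta_T)}{T^{n+1}}\le\int_Qq,\qquad\limsup_{T\to\infty}\frac1T\log P^{\beta_T}(tT)\le G(q,t)+2\eps\quad(0<t\le1).$$
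\end{Theorem}

\begin{proof}
\emph{Step 1: smoothing.} Extend $q$ by zero for $t>1$. Let $(\varsigma,U)$ have a smooth density supported in $(\delta,2\delta)\times\{|x|<\delta\}$, and put $\tilde q(\tau,x)=\E q(\tau+\varsigma,x+U)$. Then $\tilde q$ is a continuous profile and $\int_Q\tilde q\le\int_Qq$.

Given a deterministic $H^1$ path $\xi$ from $K$, let $\xi'$ move linearly from $\xi_0$ to $\xi_0+U$ during $[0,\varsigma]$, and set $\xi'_{\tau+\varsigma}=\xi_\tau+U$. This path is diffuse, and $I_t(\xi')\le I_t(\xi)+\delta/4k$. By convexity,
$$\int_0^t\lambda(\tilde q(\tau,\xi_\tau))\,d\tau\le\E\int_0^t\lambda(q(\tau,\xi'_\tau))\,d\tau+4\delta\|\lambda\|_\infty .$$
So for small $\delta$, every such $\xi$ and every $t\le1$ satisfy
\begin{equation}\label{pathwise}
F_t(\xi)-I_t(\xi)\le G(q,t)+\eps,\qquad F_t(\xi):=\int_0^t\lambda(\tilde q(\tau,\xi_\tau))\,d\tau .
\end{equation}
Multiply $\tilde q$ by a continuous cutoff equal to $1$ for $|x|\le R$ and to $0$ for $|x|\ge R+1$. By the choice of $R$, \eqref{pathwise} remains true.

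\emph{Step 2: the control.} Take $L$ and the schedules of Lemma \ref{twosided}(ii). Divide space into cubes of side $T^{1/2}$, and $[0,T]$ into blocks of length $L$. On each product of a complete block and a cube use $\beta_{q'}$, where $q'$ is the infimum of $\tilde q(t/T,x/T)$ on that cell. On the last incomplete block use $\phi_m$. Then replace the control by $\phi_l$ at all points with $|x|\le(R+2)T$ that lie within distance $T^{1/4}$ of a face of a cube. These layers keep lineages from profiting from differences in timing between adjacent cubes. The total effort is at most $T^{n+1}(\int_Q\tilde q+O(T^{-1/4}))$.

\emph{Step 3: the population.} Call the $i$th block bad if $|X_u-X_{iL}|>T^{1/4}$ at some time $u$ in it. The blocks are bad independently, with a probability that tends to zero. So their number $\nu$ satisfies $\E e^{c\nu}=e^{o(T)}$ for each fixed $c$.

On a good block, $\beta_T^X$ is bounded above by the schedule $\beta_{q'}$ of the cube containing $X_{iL}$. This is trivial if $q'=0$, and otherwise $X$ can leave the cube only into a fully treated layer. On a bad block $\beta^X_T\le\beta_0$. Put $Y_\tau=X_{T\tau}/T$. Lemma \ref{twosided}(ii) and the uniform continuity of $\lambda\circ\tilde q$ give
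$$\log N^{\beta_T^X}(tT)\le TF_t(Y)+LA\nu+(\eps+o(1))T,$$
uniformly in the path. Apply H\"older's inequality with exponent $\kappa>1$ on the factor $e^{TF_t(Y)}$. Theorem \ref{SV} applies to any convergent sequence of starting points in $K_T/T$, the limit lies in $K$, and $|K_T|=O(T^n)$. Hence
$$\limsup\frac1T\log P^{\beta_T}(tT)\le\frac1\kappa\sup_{\xi_0\in K}\big(\kappa F_t(\xi)-I_t(\xi)\big)+\eps .$$
Since $F_t$ is bounded, we may let $\kappa\downarrow1$ and use \eqref{pathwise}.
\end{proof}

\begin{Remark}\label{barrier}
If $E(\beta_T)=o(T^{n+1})$, then Theorem \ref{lower} with $q=0$ and the bound $P^{\beta_T}\le|K_T|N^{\phi_m}$ show that $T^{-1}\log P^{\beta_T}(T)\to\lambda_m$. Thus a barrier zone of volume $o(T^n)$, fixed or moving, leaves the exponential growth rate unchanged.
\end{Remark}

\section{Optimal Control Problem}

Call a profile \emph{feasible} if $G(q,t)\le0$ for all $t\in[0,1]$. The limit of \eqref{problem} will be the convex problem
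\begin{equation}\label{limit}
\mathcal C=\inf\Big\{\int_Qq:\ q\text{ feasible}\Big\}.
\end{equation}
Its objective is linear and $\lambda$ need not be strictly convex, but its solution is still unique.

\begin{Theorem}\label{unique}
Under (A1)--(A5), $0<\mathcal C<\infty$ and \eqref{limit} has exactly one minimizer $q_*$, up to null sets. In particular $q_*$ is invariant under every isometry of $\R^n$ which preserves $K$.
\end{Theorem}

\begin{proof}
The feasible set contains $q^\circ$ and is weak$^*$ closed, and $\int_Qq$ is lower semicontinuous. So a minimizer exists. It is not zero, since $G(0,1)=\lambda_m>0$.

Let $q_1,q_2$ be minimizers and $\zeta\in C_c^\infty((0,1)\times\R^n;\R^n)$. For small $|\eps|$ the maps $x\mapsto x\pm\eps\zeta(t,x)$ are diffeomorphisms. Put
$$q^\eps(t,x)=\tfrac12q_1(t,x+\eps\zeta(t,x))+\tfrac12q_2(t,x-\eps\zeta(t,x)).$$
If $\xi$ is diffuse, so are $\xi_\tau^\pm=\xi_\tau\pm\eps\zeta(\tau,\xi_\tau)$. The parallelogram identity gives
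$$\tfrac12I_t(\xi^+)+\tfrac12I_t(\xi^-)\le I_t(\xi)+C\eps^2(t+I_t(\xi)).$$
Test the feasibility of $q_1$ with $\xi^+$ and that of $q_2$ with $\xi^-$. By the convexity of $\lambda$,
$$\E\Big[\int_0^t\lambda(q^\eps(\tau,\xi_\tau))\,d\tau-I_t(\xi)\Big]\le C\eps^2\big(t+\E I_t(\xi)\big).$$
The left side is negative if $\E I_t(\xi)>\lambda_mt$. Hence $G(q^\eps,t)\le C'\eps^2t$ for all $t$. By \eqref{slater} and convexity, $(1-\eta)q^\eps+\eta q^\circ$ is feasible for $\eta=C'\eps^2/|\lambda_l|$. A change of variables now gives
$$\mathcal C\le\int_Qq^\eps+O(\eps^2)=\mathcal C-\frac\eps2\int_Q(q_1-q_2)\operatorname{div}\zeta+O(\eps^2).$$
Since $\eps$ may have either sign, $\nabla_x(q_1-q_2)=0$ in distributions. As $q_1-q_2$ is integrable on $Q$, it vanishes a.e.
\end{proof}

The following is our main result. It does not require the infimum in \eqref{problem} to be attained.

\begin{Theorem}\label{main}
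Under (A1)--(A5),
$$\lim_{T\to\infty}\frac{V_T}{T^{n+1}}=\mathcal C .$$
If $J_T(\beta_T)\le V_T+o(T^{n+1})$, then $\int_0^TP^{\beta_T}dt=o(T^{n+1})$, and the profiles $q_T$ of $\beta_T$ converge to $q_*$ weakly in $L^1(Q)$.
\end{Theorem}

\begin{proof}
Let $0<\eta<1$ and $q=(1-\eta)q_*+\eta q^\circ$, so that $G(q,t)\le\eta\lambda_lt$. Take the controls of Theorem \ref{upper} with $4\eps=\eta^2|\lambda_l|$. For each $t\in[\eta,1]$ they satisfy $\limsup T^{-1}\log P^{\beta_T}(tT)\le-2\eps$. Using this on a fine finite grid together with \eqref{gron}, we get $\int_{\eta T}^TP^{\beta_T}dt\to0$.

Now replace the control by $\phi_l$ on $\{t\le\eta T,\ |x|\le RT\}$. This does not increase the population, and it adds at most $C\eta T^{n+1}$ to the effort. For $t\le\eta T$, Lemma \ref{FK} and the choice of $R$ give
$$P^{\beta_T}(t)\le|K_T|\big(N^{\phi_l}(t)+\|p_0\|_1e^{-T}\big).$$
Since $\lambda_l<0$, the integral of the right side over $[0,\eta T]$ is $O(T^n)$. Letting $\eta\to0$ proves $\limsup V_T/T^{n+1}\le\mathcal C$.

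Conversely, let $J_T(\beta_T)\le V_T+o(T^{n+1})$. For $1\le t\le T$, \eqref{gron} gives
$$P^{\beta_T}(t)\le e^M\int_{t-1}^tP^{\beta_T}=O(T^{n+1}).$$
By Theorem \ref{lower}, every weak$^*$ limit point $q$ of the profiles is feasible. Along the corresponding sequence,
$$\mathcal C\le\int_Qq\le\liminf\int_Qq_T\le\limsup\frac{J_T(\beta_T)}{T^{n+1}}\le\mathcal C .$$
So $q=q_*$ by Theorem \ref{unique}. Every sequence $T\to\infty$ has a subsequence of this kind. Hence $q_T\to q_*$ weakly$^*$, and both $\int_Qq_T$ and $J_T(\beta_T)/T^{n+1}$ tend to $\mathcal C$. This gives the limit of $V_T/T^{n+1}$ and the claim about the population. The profiles are bounded and lose no mass at infinity, so they converge weakly in $L^1(Q)$.
\end{proof}

One may ask whether this cost is due to the unlimited growth of the linear model. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing and locally Lipschitz with $\Phi(0)=0$; the logistic law is an example. Replace $\mu$ in \eqref{model} by $\mu+\Phi(\bar p)$, where $\bar p(t,x)=\int_0^{s_f}p\,ds$. Let $P_\Phi^\beta$ be the total population of the resulting mild solution, given by the usual contraction argument. We say that a family $(\beta_T)$ \emph{stops the invasion} if $\int_0^TP_\Phi^{\beta_T}dt=o(T^{n+1})$.

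\begin{Theorem}\label{crowd}
Assume (A1)--(A5) and let $\Phi$ be as above. Every family which stops the invasion satisfies $\liminf E(\beta_T)/T^{n+1}\ge\mathcal C$. There are such families with $E(\beta_T)/T^{n+1}\to\mathcal C$, and for each of them $q_T\to q_*$ weakly in $L^1(Q)$.
\end{Theorem}

\begin{proof}
The additional mortality does not depend on size. By the Feynman--Kac formula, Lemma \ref{FK} holds for $P^\beta_\Phi$ with the factor $\exp(-\int_0^t\Phi(\bar p(u,X_u))\,du)$ inside the expectation. So $P_\Phi^\beta\le P^\beta$, and the families of Theorem \ref{main} stop the invasion with $E(\beta_T)/T^{n+1}\to\mathcal C$.

Integration in $s$ gives $\partial_t\bar p\le k\Delta\bar p+(M-\Phi(\bar p))\bar p$. Either $\Phi\le M$, or the comparison principle bounds $\bar p$ independently of $T$ and $\beta$. In both cases $\Phi(\bar p)\le C\min(1,\bar p)$, and Remark \ref{whole} still applies if $\Phi(\bar p)$ is extended by zero outside $\Omega$.

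For a family which stops the invasion, the functions $\Phi_T(t,x)=\Phi(\bar p(Tt,Tx))$ are thus bounded and tend to zero in $L^1(Q)$. The new factor lowers the right side of \eqref{tilt} by at most $T\int_Q\Phi_Tm_T=o(T)$. Hence Theorem \ref{lower} holds for $P_\Phi^{\beta_T}$, which also satisfies \eqref{gron}. As in the proof of Theorem \ref{main}, every limit point of the profiles is feasible, and the remaining claims follow from Theorem \ref{unique}.
\end{proof}

\subsection{The Explicit Optimal Profile}

We now solve \eqref{limit} when $K=\{0\}$ and
\begin{equation}\label{affine}
\lambda(q)=\lambda_m-Aq/\bar q\qquad(0\le q\le\bar q).
\end{equation}
This relation holds for the cost of \cite{KA} in the following model of an insect with one generation per year.

\begin{Proposition}\label{insect}
Let $\gamma=1$, $s_f=3/2$ and $0<\delta<1/2$. Let $r>0$ be constant, let $\mu=\mu(s)$ be constant on $[1-\delta,1+\delta]$, and let $\int_{1-\delta}^1p_0>0$. Suppose that $\phi_l,\phi_m$ equal constants $0<\beta_l<\beta_m$ on the sets
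$$\{(s,t):\ t\in[j,j+\delta],\ t-s\in[j-1,j-1+\delta]\},\qquad j\in\mathbb Z,$$
and vanish elsewhere. If $g=\frac\rho2(\phi_m^2-\beta^2)$, then (A3) and \eqref{affine} hold, with
$$\lambda_m=\log(r\delta\beta_m)-\int_0^1\mu\,ds,\qquad A=\log\frac{\beta_m}{\beta_l},\qquad\bar q=\frac\rho2\delta^2(\beta_m^2-\beta_l^2).$$
\end{Proposition}

\begin{proof}
Take $\Sigma=[0,\delta]+\mathbb Z$ and $d=2$. A lineage has one birth in each season. Over $j$ steps its survival factors multiply to $\exp(-j\int_0^1\mu+O(1))$, because the deviations of the ages from $1$ telescope. This gives (A3) and the values of $\lambda_m$ and $A$. The value of $\bar q$ is immediate.

Since $\log\beta$ is a concave function of $\beta^2$, we have $\log\beta\ge\log\beta_m-A\delta^2g/\bar q$ for $\beta\in[\beta_l,\beta_m]$. Apply Jensen's inequality to the lineages from season $0$ to season $L-1$, with independent birth times uniform in each season. For a schedule of mean effort at most $q$ this gives $\log Z^\beta(0,L)\ge L(\lambda_m-Aq/\bar q)-O(1)$. The opposite inequality in \eqref{affine} follows from the convexity of $\lambda$.
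\end{proof}

For $u\ge1$ put
$$H(u)=\int_1^uv^{1-n}dv,\qquad D(u)=(n-1)\int_1^u(v^{1-n}-v^{1-2n})\,dv .$$

\begin{Lemma}\label{ode}
The equation
\begin{equation}\label{z}
\frac{dz}{dw}=\frac{nw^2H(u)(u-u^{1-n})}{1+w^2D(u)},\qquad u=\frac zw,
\end{equation}
has exactly one solution on $(0,\infty)$ for which $z-w$ lies between two positive constants. It satisfies $(n-1)\,dz/dw\le nu$ and has a limit $z_n=z(0+)>0$. The function $\vartheta$ defined by
\begin{equation}\label{theta}
\frac{d\log\vartheta}{dw}=-\frac{nwH(u)}{1+w^2D(u)},\qquad\vartheta(0)=1,
\end{equation}
is strictly decreasing and tends to zero exponentially. For $n=1$, $z=w+1$ and $\vartheta=e^{-w}$.
\end{Lemma}

\begin{proof}
Write $h=z-w$. As $w\to\infty$, the right side of \eqref{z} tends to $n^2h^2/(1+\frac12n(n-1)h^2)$, in $C^1$ on compact intervals of $h>0$. This limit has positive derivative. Two different solutions of the stated kind would therefore separate exponentially, which proves uniqueness. The case $n=1$ is a direct check, so let $n\ge2$.

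Put $\Theta(u)=(n-1)(1-u^{-n})H(u)-D(u)$. Then $\Theta(1)=0$ and $\Theta'=n(n-1)u^{-n-1}H$. So $\Theta$ is increasing and $\Theta(u)\le\frac12n(n-1)(u-1)^2$, with asymptotic equality as $u\to1$. The inequality $(n-1)\,dz/dw\le nu$ is equivalent to $w^2\Theta(u)\le1$. Consider the region
$$\mathcal R=\{(w,z):\ w>0,\ h\ge1/n,\ w^2\Theta(u)\le1\}.$$
Since $H(u)<u-1$ and $u-u^{1-n}\le n(u-1)$, we have $0<dz/dw<n^2h^2$. Thus $dh/dw<0$ where $h=1/n$. Where $w^2\Theta(u)=1$ we have $w\,du/dw=u/(n-1)>0$, so $w^2\Theta(u)$ has positive derivative. Therefore solutions stay in $\mathcal R$ as $w$ decreases.

The point $(j,j+1/n)$ belongs to $\mathcal R$, and the solution through it exists on $(0,j]$. On $\mathcal R$ the function $h$ is bounded for large $w$, and the solutions are increasing in $w$. So $h$ is bounded along these solutions uniformly in $j$. As $j\to\infty$, a subsequence converges to the required solution, which lies in $\mathcal R$ and has $z(0+)\ge1/n$. Finally, the fraction in \eqref{theta} lies in $(0,nh]$. For large $w$ it is bounded away from zero, because $wH(u)\ge hu^{1-n}$ and $w^2D(u)=O(h^2)$.
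\end{proof}

For $0<t<1$ let $w=w(t)$ be defined by $\vartheta(w)=t$. Put $a(t)=tw$ and $b(t)=tz(w)$, so that $u=b/a$. With $v=|x|/a(t)$, define
\begin{equation}\label{alpha}
\alpha(t,x)=\begin{cases}
1,&|x|\le a(t),\\[1mm]
1+w^2D(v)-\big(1+w^2D(u)\big)\dfrac{H(v)}{H(u)},&a(t)\le|x|\le b(t),\\[2mm]
0,&|x|\ge b(t),
\end{cases}
\end{equation}
and set $\alpha=0$ for $t\ge1$. Let $\sigma=\sqrt{2kA}$ and $c_n=\omega_nz_n^n/(n+1)$.

\begin{Theorem}\label{explicit}
Assume (A1)--(A5), $K=\{0\}$ and \eqref{affine}.
\begin{itemize}
\item[(i)] With $t_*=\lambda_m/A$,
$$q_*(t,x)=\bar q\,\alpha\Big(\frac t{t_*},\frac x{\sigma t_*}\Big),\qquad\mathcal C=c_n\,\bar q\,\sigma^nt_*^{\,n+1}.$$
For $n=1$ we have $c_1=1$, and for $0<t<t_*$,
$$q_*(t,x)=\bar q\,\min\Big\{1,\Big(1+\log\frac{t_*}t-\frac{|x|}{\sigma t}\Big)_+\Big\}.$$
\item[(ii)] Let $\Omega=\R^n$, and let $\mathcal E(\mathcal N)$ be the infimum of $E(\beta)$ over all horizons $T$ and all controls with $P^\beta(T)\le1/\mathcal N$. Then
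$$\mathcal E(\mathcal N)\sim c_n\,\bar q\,\sigma^n\Big(\frac{\log\mathcal N}{|\lambda_l|}\Big)^{n+1}\qquad\text{as }\mathcal N\to\infty .$$
\end{itemize}
\end{Theorem}

\begin{proof}
\emph{Step 1: a bound for all paths.} Equations \eqref{z} and \eqref{theta} give $\dot b=wu^{1-n}=w^nz^{1-n}$. The inequality $(n-1)\,dz/dw\le nu$ says that this is nondecreasing in $w$, so $\ddot b\le0$. The same inequality shows that for $1\le v\le u$,
$$\partial_v\alpha=v^{1-n}\Big[(n-1)w^2(1-v^{-n})-\frac{1+w^2D(u)}{H(u)}\Big]\le0 .$$
Hence $0\le\alpha\le1$. On $(0,1)\times\R^n$ define the radial function
$$S(t,x)=\begin{cases}
t+|x|^2/2t,&|x|\le a,\\
t\big(1+\tfrac12w^2+w^2H(v)\big),&a\le|x|\le b,\\
S(t,b)+\dot b\,(|x|-b),&|x|\ge b .
\end{cases}$$
It is continuous, and its radial derivative is $|x|/t$, $wv^{1-n}$ and $\dot b$ in the three regions. So $S$ is $C^1$ and $t\le S\le t+|x|^2/2t$. In the middle region, using $v^{2-n}=1+(2-n)H(v)$, we compute
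$$S_t+\tfrac12|\nabla S|^2=1+w^2D(v)+ntw\dot w\,H(v).$$
This equals $\alpha$ by \eqref{theta}. In the inner region $S_t+\frac12|\nabla S|^2=1$. Since $\frac d{dt}S(t,b)=\frac12\dot b^2$, in the outer region it equals $\ddot b\,(|x|-b)\le0$.

It follows that $\frac d{dt}S(t,y_t)\le\alpha(t,y_t)+\frac12|\dot y_t|^2$ for every $H^1$ path $y$, with equality when $|y_t|\le b$ and $\dot y=\nabla S$. If $y_0=0$, then $|y_t|^2=o(t)$, so $S(t,y_t)\to0$ as $t\to0$. Therefore
\begin{equation}\label{allpaths}
\int_0^t\big(\alpha(\tau,y_\tau)+\tfrac12|\dot y_\tau|^2\big)d\tau\ge\min(t,1)\qquad\text{for all }t>0 .
\end{equation}

\emph{Step 2: the critical paths.} For $\chi\in\R^n\setminus\{0\}$ let $y_t^\chi=t\chi$ until the time $\vartheta(|\chi|)$, when this ray meets the sphere $|x|=a(t)$. From then until time $1$ let it move radially with $\frac d{dt}|y|^n=nwa^{n-1}$, and afterwards keep it at rest. We have
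$$\frac d{dt}b^n=nwa^{n-1},\qquad\frac d{dt}a^n=nwa^{n-1}+nt^nw^{n-1}\dot w,$$
and $a,b\to0$ as $t\to0$. Hence $b^n-a^n=\mathcal V(w)$, where $\mathcal V(w)=\int_w^\infty n\varrho^{n-1}\vartheta(\varrho)^nd\varrho$, and
$$|y_t^\chi|^n=b(t)^n-\mathcal V(|\chi|)\qquad\text{for }\vartheta(|\chi|)\le t<1 .$$
So the path stays in the belt $a\le|x|\le b$ after entering it, and it solves $\dot y=\nabla S$ on all of $(0,1)$. As $t\to1$ we have $w\to0$ and $w^2H(u)\le w(z-w)\to0$, so $S(t,y_t^\chi)\to1$. Thus equality holds in \eqref{allpaths} for these paths and every $t\ge1$.

Give the paths the measure $\vartheta(|\chi|)^nd\chi$, whose total mass is $\omega_n\mathcal V(0)=\omega_nz_n^n$. Let $m(t,\cdot)$ be the density of its image at time $t$. For $t<1$, the formulas for $y^\chi$ give
$$m=\big(\vartheta(|x|/t)/t\big)^n\ge1\ \text{ if }|x|<a,\qquad m=1\ \text{ if }a<|x|<b,\qquad m=0\ \text{ if }|x|>b .$$
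For $t\ge1$, $m$ is the indicator of $\{|x|<z_n\}$.

\emph{Step 3: minimality.} Let $t_1\ge1$, and let $\alpha':(0,t_1)\times\R^n\to[0,1]$ be integrable. Suppose that $\int_0^{t_1}(\alpha'+\frac12|\dot y|^2)\,d\tau$ has mean at least $\kappa$ over the critical paths, for the normalized measure. The description of $m$ shows that $(\alpha'-\alpha)(1-m)\ge0$ a.e. Hence
\begin{equation}\label{calib}
\iint(\alpha'-\alpha)\ge\iint(\alpha'-\alpha)\,m\ge\omega_nz_n^n(\kappa-1).
\end{equation}
By \eqref{allpaths} we may take $\alpha'(t,x)=\alpha(t/\kappa,x/\kappa)$ with $0<\kappa<2=t_1$. Then $(\kappa^{n+1}-1)\iint\alpha\ge\omega_nz_n^n(\kappa-1)$ on both sides of $\kappa=1$, and so $\iint\alpha=c_n$.

For $0<t_0\le1$ put $q^{t_0}(t,x)=\bar q\,\alpha(t/t_0,x/\sigma t_0)$. Given a profile $q$, put $\alpha'(t,x)=\min\{1,q(t_0t,\sigma t_0x)/\bar q\}$. By \eqref{affine}, the substitution $\xi_\tau=\sigma t_0y_{\tau/t_0}$ turns the bracket in \eqref{G} into
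$$\lambda_mt-At_0\int_0^{t/t_0}\big(\alpha'(\tau,y_\tau)+\tfrac12|\dot y_\tau|^2\big)d\tau .$$
The critical paths, with the normalized measure, give a diffuse path $\xi$. So \eqref{allpaths}, and \eqref{calib} with $\kappa=1$ and $t_1=1/t_0$, yield
\begin{gather}
G(q^{t_0},t)\le\lambda_mt-A\min(t,t_0),\label{feas}\\
G(q,1)\le\lambda_m-At_0\ \Longrightarrow\ \int_Qq\ge\int_Qq^{t_0}=c_n\bar q\sigma^nt_0^{\,n+1}.\label{opt}
\end{gather}
For $t_0=t_*$ these say that $q^{t_*}$ is feasible and minimal. By Theorem \ref{unique} it equals $q_*$. For $n=1$ we have $a=t\log(1/t)$, $b=a+t$ and $z_1=1$. This proves (i).

\emph{Step 4: proof of (ii).} By \eqref{feas}, $G(q^1,1)\le\lambda_l$. For small $\eps>0$, Theorem \ref{upper} gives controls with $P^{\beta_T}(T)\le e^{(\lambda_l+3\eps)T}$ for large $T$, and with effort at most $(c_n\bar q\sigma^n+o(1))T^{n+1}$. Take $T=\log\mathcal N/(|\lambda_l|-3\eps)$ and then let $\eps\to0$. This is the upper bound.

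Conversely, let $\mathcal N\to\infty$ along a sequence, with pairs $(T,\beta)$ such that $P^\beta(T)\le1/\mathcal N$. Since $P^\beta(T)\ge\omega_nN^{\phi_l}(T)$, we have $T\to\infty$. Along a subsequence, $T^{-1}\log\mathcal N\to\nu\in[0,|\lambda_l|]$ and the profiles converge weakly$^*$ to some $q$. Theorem \ref{lower} gives $G(q,1)\le-\nu$. Apply \eqref{opt} with $t_0=(\lambda_m+\nu)/A\in(0,1]$ to get
$$E(\beta)\ge(1-o(1))\,c_n\bar q\sigma^n(t_0T)^{n+1}.$$
Since $t_0>0$ and $t_0\ge\nu/|\lambda_l|$, we have $t_0T\ge(1-o(1))\log\mathcal N/|\lambda_l|$. This is the lower bound.
\end{proof}

\begin{Remark}
Since $a(t)/t\to\infty$ as $t\to0$, the fully treated region of the limit profile initially outruns every front of finite speed. In the model of Proposition \ref{insect}, an intermediate effort $q$ achieves the rate $\lambda(q)$ by full treatment in a fraction $q/\bar q$ of the years.
\end{Remark}

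\end{document}
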